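# HOW OFTEN MUST A TOOL RACK BE RESET? ONLINE TOOL SELECTION FOR HOLES WITH TOLERANCES

Claude

*Autonomous unpublished manuscript*

Tolerances allow one tool to punch many different holes, and a planner who knows all the holes can use this freedom to avoid setups. This paper asks what is lost when holes become known one at a time. Suppose that the rack holds $k\ge2$ tools and that each hole can be punched by at most $w\ge2$ tools, consecutive in order of size. We obtain three results. First, a deterministic polynomial-time policy makes $O(k^2\log w)$ times as many setups as the planner. Second, no deterministic policy improves on this order when $w\ge 2^{k^\varepsilon}$, for any fixed $\varepsilon>0$. Under the same condition, we find the optimal order for every number of spare rack slots. Third, when individual tool changes are counted, the best deterministic ratio lies between $\Omega(k\log w)$ and $O(k\log^2k\,\log kw)$ for all $k$ and $w$.

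---

A laser punch press draws its tools from a rack of limited capacity. When no tool in the rack can punch the next hole within tolerance, production stops for a setup. Daskin, Jones and Lowe (1990) modeled holes and tools as intervals and showed how to find a smallest set of tools for a given list of holes. In their application, 148 tools were enough for all 450 holes that could be punched at all, so a 200-slot rack never had to be changed.

That calculation needs the whole list. A shop that works to order sees each specification only on arrival. If the new hole forces a setup, the shop must pick among many acceptable tools without knowing which will also serve later holes. A single rack might have handled the entire year's orders, and the shop may still make many setups before finding it. How many are unavoidable?

Tang and Denardo (1988a, b) studied the two natural costs, tool changes and setups, for known jobs with prescribed tools. With one prescribed tool per hole and an unknown future, the problem is paging, whose optimal deterministic competitive ratio is $k$ (Sleator and Tarjan 1985). If each request may name an *arbitrary* set of $w$ acceptable tools, the deterministic ratio for tool changes is at least $\binom{k+w}{w}-1$ (Feuerstein 1998) and at most $k$ times that number (Chiplunkar and Vishwanathan 2015). For the same problem, Hwang (2026) recently gave a *randomized* policy with ratio $(k+1)\ln(2kw)$.

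Some structured cases are also understood. Chrobak et al. (2023) obtain the deterministic ratio $hk$ for laminar families of height $h$, but tolerance intervals need not be laminar. Even and Smorodinsky (2014) obtain the ratio $\Theta(\log n)$ for hitting intervals on $n$ points when there is no capacity and nothing is removed. Bubeck, Rabani and Sellke (2021) obtain $O(k)$ when the cost is distance moved along the line. We know of no earlier treatment of interval requests with a fixed capacity and unit costs.

The paper is organized as follows. Section 1 gives the model. Section 2 presents a simple policy for setups. Sections 3 and 4 contain the main work: a recursive adversary shows that this policy is optimal to within a constant factor when $w\ge2^{k^\varepsilon}$. Section 5 treats tool changes and shows that, on intervals, a deterministic policy comes within a factor $O(\log^2k)$ of Hwang's randomized guarantee.

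## 1. THE ONLINE MODEL

A catalog contains $n$ tools. A tool *covers* a hole if the tool's interval is contained in the hole's interval. As in Daskin, Jones and Lowe, we assume that no tool interval contains another, and we number the tools from left to right. By their Lemma 3, the tools that cover a hole are consecutive. Conversely, tools $a,\dots,b$ are exactly those that cover the hole running from the left limit of $a$ to the right limit of $b$. We therefore discard holes that no tool covers and identify a hole with a nonempty interval of $\{1,\dots,n\}$. Every hole contains at most $w$ tools.

Holes arrive in sequence. After seeing a hole, a policy may alter its rack, which holds at most $u$ tools and must then cover the hole. Each occasion on which the rack is altered is one *setup*. Each tool loaded is one *tool change*.

The benchmark is a planner who knows the sequence and has $k\le u$ slots. Let OPT be the planner's minimum cost. A policy has *ratio* $\rho$ if its cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the sequence. Let $S(k,u,w)$ be the infimum of the ratios for setups that deterministic policies can attain on every catalog. Let $R(k,w)$ be the corresponding quantity for tool changes, with $u=k$. We write $\log$ for the base 2 logarithm. Table I collects the results.

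**Table I.** Summary of Ratios ($k,w\ge2$; constants depend only on a fixed $\varepsilon\in(0,1]$)

| Cost and policy | Ratio | Condition |
|---|---|---|
| Setups, deterministic, $u=k$ | $O(k^2\log w)$ | none |
| | $\Omega(k^{2-\varepsilon}\log w)$ | $w\ge k^{C(\varepsilon)}$ |
| | $\Theta(k^2\log w)$ | $w\ge2^{k^\varepsilon}$ |
| Setups, deterministic, $u\ge k$ | $\Theta\big(k+\frac{k\log w}{\log((u+1)/k)}\big)$ | $w\ge2^{k^\varepsilon}$ |
| Setups, randomized, $u=k$ | $\Theta(k\log w)$ | sequence fixed in advance |
| Tool changes, deterministic, $u=k$ | $\Omega(k\log w)$, $O(k\log^2k\log kw)$ | none |

## 2. A POLYNOMIAL-TIME POLICY

Our policy tracks the racks that the planner might be using and arranges for every failure to rule out many of them. It combines the halving method of learning theory (see Littlestone 1988) with the usual quantile construction of an $\varepsilon$-net for intervals (see Haussler and Welzl 1987 for such nets). Put $\theta=k/(u+1)$, so that $\theta<1$.

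**Lemma 1.** *Let $T$ be a random set of at most $k$ tools. There is a rack of at most $u$ tools that covers every hole that $T$ covers with probability greater than $\theta$.*

**Proof.** Let $Y(j)$ be the expected number of tools of $T$ among $1,\dots,j$. For $i=1,\dots,u$, select the first tool $j$ with $Y(j)\ge i\theta$, if there is one. Suppose that $T$ covers $[a,b]$ with probability greater than $\theta$. Then $Y(b)-Y(a-1)>\theta$, so some positive integer $i$ satisfies $Y(a-1)<i\theta<Y(b)$. Since $Y(b)\le(u+1)\theta$, we have $i\le u$. The $i$th selected tool lies in $[a,b]$. ∎

Divide the sequence, from its beginning, into maximal *phases* whose holes can be covered by $k$ tools. The algorithm of Daskin, Jones and Lowe detects when a new phase starts. No $k$ tools cover a completed phase together with the next hole, so the planner makes at least one setup per completed phase.

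To avoid dependence on $n$, each phase attaches labels from $\{1,\dots,3kw\}$ to tools as they become relevant. A set of $k$ labels *represents* the tools that currently bear those labels. It is a *candidate* if these tools cover all holes seen in the phase.

**RERACK** {run on the arrival of hole $I$}

```
IF I starts a new phase THEN remove all labels
IF I contains an unlabeled tool THEN
  declare I fresh
  give an unused label to each unlabeled tool
      whose index is within w - 1 of I
IF I is fresh OR the rack does not cover I THEN
  mount the rack of Lemma 1, where T is the set
      represented by a uniformly random candidate
```

**Theorem 1.** *For all $u\ge k\ge1$ and $w\ge1$,*
$$S(k,u,w)\le k+\frac{k\ln(3ew)}{\ln((u+1)/k)}.$$
*In particular, $S(k,k,w)\le k+k(k+1)\ln(3ew)$. RERACK attains these bounds in time polynomial in $u$ and $w$ per hole.*

**Proof.** Fix a phase. A hole that meets an earlier fresh hole is already fully labeled. Hence the fresh holes are pairwise disjoint, there are at most $k$ of them, and $3kw$ labels suffice.

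A candidate always exists: take the labels of a minimum cover and add arbitrary labels until there are $k$. Later labeling does not affect whether a label set covers an earlier hole, so the family of candidates only shrinks. Every candidate covers the current hole, and by Lemma 1 so does the newly mounted rack.

Consider a setup at a hole $I$ that is not fresh. All tools of $I$ were labeled when the rack was last computed. Since that rack misses $I$, at most a fraction $\theta$ of the candidates of that time cover $I$. There are at most $\binom{3kw}{k}\le(3ew)^k$ candidates initially, so the phase has at most $k\ln(3ew)/\ln(1/\theta)$ such setups. Adding the fresh holes gives the bound.

It remains to compute the probability that $T$ contains a given tool. A set of tools covers the phase if and only if no hole lies wholly before its first tool, wholly after its last, or strictly between two successive tools. Dynamic programming from the left and from the right therefore counts the covers that consist of $j$ labeled tools and include the given one. If $\ell$ labels are in use, each such cover is represented by $\binom{3kw-\ell}{k-j}$ candidates. A phase has at most $3kw^2$ distinct holes, so the computation is polynomial. ∎

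**Observation 1.** The rack always covers all earlier holes of the phase, so the setups of a phase occur at distinct holes. Thus $S(k,k,w)\le3kw^2$ as well. A lower bound quadratic in $k$ must therefore assume that $w$ grows with $k$.

## 3. A RECURSIVE ADVERSARY

For $u=k$, the bound of Theorem 1 may look wasteful. The planner's rack is described by $O(k\log w)$ bits, yet the proof credits each setup with only about $1/k$ of a bit. This section constructs an adversary that keeps progress this slow.

Take $m-1$ adjacent blocks of $L$ tools each, where $m,L\ge2$. Suppose that the policy holds exactly one tool in each block, at position $x_i$ of block $i$, and that the planner holds the tool at position $t_i$. The policy's tools leave $m$ gaps in the union of the blocks. The planner covers gap $i$ exactly when
$$t_{i-1}>x_{i-1}\quad\text{or}\quad t_i<x_i,\tag{1}$$
where the first alternative is omitted for $i=1$ and the second for $i=m$.

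This suggests a game $G(m,L)$. In each round, an operator announces any $x\in\mathbb Z^{m-1}$. The adversary responds with an index $i\in\{1,\dots,m\}$, thereby *asserting* (1). The adversary *survives* as long as some $t\in\{1,\dots,L\}^{m-1}$ satisfies all assertions made. Let $A(m,L)$ be the largest number of rounds that the adversary can be sure of surviving. It is finite, because announcing $x=t$ eliminates $t$.

**Lemma 2.**

a. *$A(m,L)$ is nondecreasing in both arguments, and $A(2,L)\ge\lfloor\log L\rfloor$.*

b. *Suppose that each coordinate instead ranges over an integer interval divided into $L$ nonempty subintervals, called cells. The adversary can play so that, throughout the first $A(m,L)$ rounds, there is a product of cells all of whose points satisfy all assertions.*

**Proof.** A strategy remains valid when $L$ grows. It also remains valid when coordinates are appended and ignored, because this can only weaken an assertion. For $m=2$, the adversary keeps the larger side of the interval of feasible values. An interval of length $\ell$ then retains at least $\lfloor\ell/2\rfloor$ values.

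For part b, play $G(m,L)$ on cell numbers, assigning $0$ or $L+1$ to an announcement below or above all cells. A strict inequality between cell numbers implies the same inequality between points. ∎

The key step splits the game into $p$ zones and keeps one explanation of the assertions alive for each zone. The operator must work through a smaller game in every zone, but only the zone finished last uses up its room. The other zones can then be played again.

**Lemma 3.** *For integers $p,q,L\ge2$,*
$$A(pq,\,3^pL)\ \ge\ \frac{p(p+1)}2\,A(q,L).$$

**Proof.** Put $m=pq$ and $N=A(q,L)$. For $z=1,\dots,p$, *zone* $z$ consists of the responses $i$ with $(z-1)q<i\le zq$. Its *inner coordinates* are those strictly between $(z-1)q$ and $zq$.

The adversary plays stages $r=p,p-1,\dots,1$. At the start of stage $r$, exactly $r$ zones are *active*, and every coordinate has an integer interval called its *range*. We maintain two properties.

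- A range has length $3^rL$ for an inner coordinate of an active zone, and length $3^r$ otherwise.
- Every point in the product of the ranges satisfies all earlier assertions.

For $r=p$, make all zones active and choose ranges of these lengths in $\{1,\dots,3^pL\}$.

To begin stage $r$, divide every range into left, middle and right thirds. In each active zone, divide the middle third of each inner coordinate into $L$ cells of length $3^{r-1}$, and start a new copy of the strategy of Lemma 2b for $G(q,L)$. An active zone is *open* until its copy has played $N$ rounds. All other zones are *closed*. The stage ends when no zone is open.

Given an announcement $x$, call coordinate $i$ *low* if $x_i$ is below its middle third, and *high* if $x_i$ is above its middle third. Regard the fictitious coordinate $0$ as low and the fictitious coordinate $m$ as high. Call response $i$ *admissible* if coordinate $i-1$ is not high and coordinate $i$ is not low.

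Let $z\ge1$ be the smallest index for which coordinate $zq$ is not low. Then coordinate $(z-1)q$ is low. The adversary responds in zone $z$, using the first rule that applies.

1. If $z$ is closed, respond with the first $i>(z-1)q$ that is not low.
2. If some inner coordinate is low, let $c$ be the last such coordinate and respond with $c+1$.
3. If some inner coordinate is high, let $c$ be the first such coordinate and respond with $c$.
4. Otherwise, pass the inner coordinates of $x$ to the zone's copy. If the copy responds with $j$, respond with $(z-1)q+j$.

Each rule gives an admissible response in zone $z$, because coordinate $(z-1)q$ is low and coordinate $zq$ is not.

Now let $y$ be any zone that was open at the start of the current round. Define a box $P_y$ by taking

- the left thirds for coordinates $i\le(y-1)q$,
- the right thirds for coordinates $i\ge yq$, and
- for the inner coordinates of $y$, the cells that its copy supplies after the round.

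We claim that every $t\in P_y$ satisfies every assertion made so far in the stage. If response $i$ was in a zone to the left of $y$, then $t_i$ lies in a left third and coordinate $i$ was not low, so $t_i<x_i$. If it was in a zone to the right of $y$, then $t_{i-1}$ lies in a right third and coordinate $i-1$ was not high, so $t_{i-1}>x_{i-1}$.

In zone $y$ itself, Rule 1 has not been used. The inner coordinates of $t$ lie in middle thirds, which gives $t_c>x_c$ under Rule 2 and $t_c<x_c$ under Rule 3. Under Rule 4, the copy's assertion holds by Lemma 2b and implies (1). This proves the claim, so the adversary survives throughout the stage.

When the stage ends, let $y$ be the zone that closed last. Take the sides of $P_y$ as the new ranges and make $y$ inactive. The inner coordinates of the other $r-1$ active zones now have ranges of length $3^{r-1}L$. All remaining ranges have length $3^{r-1}$. Both properties therefore hold with $r-1$ in place of $r$.

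Stage $r$ cannot end before Rule 4 has been used $rN$ times. Summing over $r$ proves the lemma. ∎

**Lemma 4.** *For every $\varepsilon\in(0,1]$ there are positive constants $c$ and $C$ such that, for all $m,L\ge2$:*

a. *if $\log L\ge m^\varepsilon/3$, then $A(m,L)\ge c\,m^2\log L$;*

b. *if $L\ge m^C$, then $A(m,L)\ge c\,m^{2-\varepsilon}\log L$.*

**Proof.** Suppose that $L\ge4$ and that integers $p\ge2$ and $d\ge0$ satisfy $2p^d\le m$ and $3^{pd}\le\sqrt L$. Start from $A(2,2^b)\ge b$ with $b=\lfloor(\log L)/2\rfloor$, and apply Lemma 3 $d$ times. By monotonicity,
$$A(m,L)\ge\tfrac14\,(p^2/2)^d\log L.\tag{2}$$

For part a, take $d=\lceil2/\varepsilon\rceil$ and $p=\lfloor(m/2)^{1/d}\rfloor$. Since $p\le m^{\varepsilon/2}$, the conditions for (2) hold once $m$ exceeds a constant depending on $\varepsilon$. In that case $(p^2/2)^d\ge(m/2)^2/8^d$. For the remaining values of $m$, use $A(m,L)\ge\lfloor\log L\rfloor$.

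For part b, take $p=\lceil2^{1/\varepsilon}\rceil$, $d=\lfloor\log_p(m/2)\rfloor$ and $C=4p$. Then $3^{pd}\le m^{2p}\le\sqrt L$, so (2) applies. Moreover, $(p^2/2)^d\ge p^{(2-\varepsilon)d}\ge(m/(2p))^{2-\varepsilon}$. ∎

## 4. OPTIMALITY AND THE VALUE OF SPARE SLOTS

We now return to policies that may place their tools anywhere and may have more slots than the planner.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there are positive constants $c$ and $C$ with the following properties.*

a. *If $u\ge k\ge1$ and $w\ge2^{k^\varepsilon}$, then*
$$S(k,u,w)\ge c\left(k+\frac{k\log w}{\log((u+1)/k)}\right).$$
*Thus RERACK is optimal in this range to within a factor depending only on $\varepsilon$.*

b. *If $k\ge2$ and $w\ge k^C$, then $S(k,k,w)\ge c\,k^{2-\varepsilon}\log w$.*

**Proof.** Call a sequence of holes a *run* if the policy's rack misses each hole on arrival, while one set of at most $k$ tools covers them all. If the adversary can produce a run of length $N$ from any rack, then repeating the construction shows that $S(k,u,w)\ge N$. We use a sufficiently large catalog. Presenting $k$ one-tool holes, each absent from the current rack, gives $S(k,u,w)\ge k$.

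Put $s=u-k+1$ and $\lambda=(u+1)/k=1+s/k$.

*Case 1: $s\le k/2$.* Here $\log\lambda\ge s/k$, so for part a it suffices to obtain a run of order $k^2(\log w)/s$. If $w<4$, then $k$ is bounded in terms of $\varepsilon$ and the run of length $k$ suffices. Assume that $w\ge4$ and put $L=\lfloor w/2\rfloor$, so that $L\ge w^{1/3}$.

Form $2s$ disjoint groups, each consisting of $m-1=\lfloor k/(2s)\rfloor$ adjacent blocks of $L$ tools. Add one-tool blocks until there are $k$ blocks in all. Each group has its own game $G(m,L)$, and is *finished* after $A(m,L)$ rounds.

Whenever a block contains no rack tool, present that block as the next hole. Otherwise, at most $s-1$ blocks contain more than one rack tool. As long as at least $s$ groups are unfinished, one of them therefore has exactly one rack tool in each block. Play a round of that group's game and present the gap that the adversary names. The gap is nonempty because the adversary survives, and it contains at most $2L\le w$ tools.

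The surviving vectors of the games, together with the one-tool blocks, give $k$ tools that cover every hole presented. The process continues until more than $s$ groups are finished. Hence
$$S(k,u,w)\ge s\,A(m,L),\qquad k/(2s)<m\le k.$$
Under the hypothesis of part a, $\log L\ge m^\varepsilon/3$. Lemma 4a then gives the required order $k^2(\log w)/s$. Part b follows by taking $s=1$ and applying Lemma 4b, with its constant $C$ tripled.

*Case 2: $s>k/2$.* Now $\lambda>3/2$. Start with $k$ disjoint ranges of $w$ tools each, and put $N=\lfloor\log w/\log(3\lambda)\rfloor$. As long as at least $k/2$ ranges have been cut fewer than $N$ times, one of these contains at most $2u/k$ rack tools. *Cut* it by presenting its longest subinterval free of rack tools and making that subinterval the new range.

A cut divides the quantity "length plus one" by at most $2u/k+1\le3\lambda$. No range therefore becomes empty, and one tool from each final range covers all the holes. The run has length at least $kN/2$. Thus $S(k,u,w)\ge\max\{k,kN/2\}\ge k(N+2)/4$. Since $\log(3\lambda)\le4\log\lambda$, part a follows. ∎

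For $k\le u\le2k$ and $w\ge2^{k^\varepsilon}$, the two theorems give the order
$$\frac{k^2\log w}{u-k+1}.$$
Doubling the rack thus removes a factor of order $k$. Randomization has the same effect without any extra slots.

**Observation 2.** For $u=k$ and $w\ge2$, the best ratio of expected setups, on sequences fixed in advance, is $\Theta(k\log w)$.

The upper bound adapts the random hitting set argument of Chiplunkar and Vishwanathan. In each phase, order the label sets at random and always mount the tools represented by the first candidate. When the number of candidates falls from $M$ to $M'$, the first is eliminated with probability $1-M'/M\le\ln(M/M')$. Including fresh holes, a phase has at most $k+k\ln(3ew)$ setups in expectation.

For the lower bound, start with $k$ disjoint ranges of length $2^{\lfloor\log w\rfloor}$. In each step, present all $k$ ranges. Then replace a range of length at least two by a random half, and present that half. If no setup occurs while the $k$ ranges are presented, the rack has exactly one tool in each, and it misses the half with probability $1/2$. There are $k\lfloor\log w\rfloor$ steps, and one rack covers them all. Independent repetitions give a ratio of at least $k\lfloor\log w\rfloor/2$.

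## 5. COUNTING INDIVIDUAL TOOL CHANGES

RERACK may replace the entire rack at every setup. When each loaded tool is charged, we need to repair the rack locally. Throughout this section $u=k$. We may assume that $n>k$ and that the policy and the planner start with the same full rack.

We use the weights of Hwang (2026), which build on Herbster and Warmuth (1998). Initially, the starting rack has weight one and all other $k$-sets have weight zero. When hole $I$ arrives, each set that misses $I$ discards half its weight. It divides the other half equally among the $k|I|$ sets obtained by exchanging one of its tools for a tool of $I$. Sets that cover $I$ lose nothing.

The total weight $W$ always satisfies
$$W\ge(2kw)^{-\mathrm{OPT}}.\tag{3}$$
Indeed, by postponing each loading until it is needed, the planner can be assumed to make a single exchange when a hole is missed and none otherwise. The weight of the planner's current rack then falls by a factor of at most $2kw$ per exchange.

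Our policy works in *epochs*, each of which reduces $W$ by a constant factor. It distributes the weight among the gaps of the rack, so that each gap holds weight only from sets that miss it. When a gap is emptied, it is refilled from its neighbors. The density thresholds that govern refilling are borrowed from the sparse tables of Itai, Konheim and Rodeh (1981).

Put $m=k+1$ and $H=\lceil\log m\rceil$. Form a binary tree on leaves $1,\dots,m$ by repeatedly splitting as evenly as possible. Its height is $H$. Write $v=(a,b]$ for the node whose leaves are $a+1,\dots,b$, and put $|v|=b-a$.

The rack is described by tools $x_1,\dots,x_k$, which need not be ordered or distinct. Write a weighted $k$-set as $t_1<\dots<t_k$. Put $x_0=t_0=0$ and $x_m=t_m=n+1$. Each leaf carries a nonnegative measure on $k$-sets. Let $\mu_v$ be the sum of the measures at the leaves of $v$, and call its total mass divided by $|v|$ the *density* of $v$. We maintain the following property at every node:
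$$\mu_{(a,b]}\text{ is supported on sets with }t_a\le x_a\text{ and }t_b\ge x_b.\tag{4}$$

To *rebuild* a node $v=(a,b]$ with children $(a,c]$ and $(c,b]$, choose a tool $x_c$ such that
$$\mu_v(t_c>x_c)\ \le\ \frac{c-a}{b-a}\,\|\mu_v\|\ \le\ \mu_v(t_c\ge x_c),$$
where $\|\mu_v\|$ is the total mass. Give the mass with $t_c>x_c$ to the left child and the mass with $t_c<x_c$ to the right child. Divide the mass with $t_c=x_c$ so that the children have equal densities. Then rebuild each child that is not a leaf.

Rebuilding preserves (4), since it changes only those $x_c$ with $a<c<b$, and these occur in (4) only for descendants of $v$. It changes fewer than $|v|$ tools and gives every descendant the density of $v$.

**Lemma 5.** *If (4) holds and the rack misses $I$, then there is a leaf whose measure is supported on sets that miss $I$.*

**Proof.** Let $i$ be the first index for which $x_i$ lies to the right of $I$. Then $x_{i-1}$ lies to its left. By (4), every set at leaf $i$ has $t_{i-1}$ to the left of $I$ and $t_i$ to the right. ∎

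To *start an epoch*, copy the current weights, scale the copy to total mass $m$, place it at the root, and rebuild the root. Call a node of depth $d$ *light* if its density is less than
$$\tau_d=\frac23-\frac{d}{3H}.$$
The first epoch starts before any hole arrives.

**REPAIR** {run on the arrival of hole $I$}

```
update the weights (but not the measures in the tree)
DO WHILE {x[1], ..., x[k]} misses I
  erase the measure at the leaf given by Lemma 5
  v <= the light node closest to the root
  IF v is the root THEN start a new epoch
  ELSE rebuild the parent of v
END
mount {x[1], ..., x[k]}
```

**Lemma 6.** *REPAIR terminates on every hole. An epoch causes at most $10mH^2$ tool changes, and a completed epoch multiplies $W$ by at most $5/6$.*

**Proof.** No node is light at the start of an epoch. An erasure makes its leaf light and can make only ancestors of that leaf light. The parent that is rebuilt is not light, and thresholds decrease with depth, so no node is light afterward. Each erasure therefore removes mass at least $1/3$, and the loop cannot continue indefinitely within one epoch. If a new epoch starts, every set of positive weight covers $I$ and every leaf has mass one. By Lemma 5, the new rack covers $I$, and the loop stops.

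Suppose that a light node $v$ of depth $d\ge1$ causes its parent to be rebuilt. The cost is less than $3|v|$. When a proper ancestor of $v$ was last rebuilt, $v$ received density at least $\tau_{d-1}$. Since then, its mass has changed only by erasures, so more than
$$(\tau_{d-1}-\tau_d)|v|=\frac{|v|}{3H}$$
has been erased from its leaves. Charge $9H$ to each unit of this mass.

A unit of erased mass is charged at most once for each of the at most $H$ nonroot nodes on the path from its leaf. At most $m$ units are erased in the epoch. Including the initial rebuilding, the cost is at most $9mH^2+k\le10mH^2$.

Finally, let $K$ be the family of sets that miss some hole arriving during a completed epoch. All erased mass lies on $K$, and more than $m/3$ was erased. Thus $K$ held more than a third of the weight when the epoch began. A set in $K$ loses no weight before its first miss in the epoch, and then discards half of what it has. At least one sixth of the epoch's initial weight is therefore discarded. ∎

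**Theorem 3.** *For all $k,w\ge1$,*
$$\frac k6\lfloor\log w\rfloor\ \le\ R(k,w)\ \le\ 60\,(k+1)\lceil\log(k+1)\rceil^2\ln(2kw).$$

**Proof.** By (3) and Lemma 6, the number of completed epochs is at most $\mathrm{OPT}\cdot\ln(2kw)/\ln(6/5)$, which is at most $6\,\mathrm{OPT}\cdot\ln(2kw)$. The last epoch adds a constant. This proves the upper bound.

For the lower bound, assume that $w\ge2$ and put $N=\lfloor\log w\rfloor$. Take $p=\lceil k/2\rceil$ disjoint blocks of $w$ tools. If $k$ is even, take one further tool and present it as a hole whenever it is absent from the rack. At every other step, the blocks contain at most $2p-1$ rack tools, so some block contains at most one.

The adversary works in stages. At the start of a stage, the *range* of each block is the whole block. At each step, choose a block with at most one rack tool. Let $x$ be that tool, or any tool of the block if there is none.

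- If the block has been cut fewer than $N$ times in this stage, *cut* it. That is, present the part of the block strictly to the left or strictly to the right of $x$, whichever contains more of the range, and intersect the range with that part.
- Otherwise, present an end tool of the block that is absent from the rack.

A cut leaves at least $\lfloor\ell/2\rfloor$ tools of a range of length $\ell$, so ranges stay nonempty. The stage ends when every block has been cut $N$ times. It costs the policy at least $pN$ changes.

Every hole presented in a block contains one of its end tools. In the block finished last, only cuts have occurred, so every hole also contains the final range. The planner can thus serve the stage with one tool from that range, both end tools of every other block, and the extra tool if there is one. These are $k$ tools, and passing between two racks of this form takes at most three changes. If a stage never ends, the planner uses an unfinished block in the same way, while the policy pays without bound. Hence $R(k,w)\ge pN/3\ge kN/6$. ∎

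**Observation 3.** Unlike RERACK, REPAIR may store exponentially many weights. We make no claim that it runs in polynomial time.

## 6. CONCLUSION

Tolerances reduce the number of tools a shop needs, but they also enlarge the advantage of knowing the orders in advance. With prescribed tools, that advantage is a factor of $k$. When $w\ge2^{k^\varepsilon}$, the advantage in setups over any deterministic policy is of order $k^2\log w$, and a quantile rule attains this order. Doubling the rack or randomizing reduces it to order $k\log w$. These are worst-case statements, and the condition on $w$ is not meant to describe any particular shop.

Two gaps remain. First, when $w$ is a fixed power of $k$, Theorem 2b gives an exponent that approaches two as the power grows. We do not know whether any fixed power gives the exponent two exactly. Second, when $w\ge k$, the bounds for tool changes differ by a factor of order $\log^2k$. It would be interesting to know whether this factor can be removed.
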